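# Depth-2 Neural Networks for Convex Bodies, Multiplication and Related Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold circuits of polynomial size with polynomially bounded integer weights can add $n$ numbers in depth 2, and can multiply and divide in depth 3. We ask how far beyond linear arithmetic depth 2 reaches, and we answer the question for convex conditions. Let a convex body in $[1/4,3/4]^d$ contain a cube of side $d^{-O(1)}$, and consider testing whether a point with $n$-bit coordinates belongs to it, with tolerance $2^{-n}$. We prove that such circuits do this in depth 2 for all $n$ if and only if, for all $n$, the body is within $2^{-n}$ of a polytope with $\mathrm{poly}(d,n)$ facets. The dimension may grow, and the lower bound restricts only the weights of the output gate. The same method shows that deciding $y\ge f(x)$ in depth 2 requires output weight $2^{\Omega(n)}$ for every non-affine $f$ with a Hölder continuous derivative, whereas a merely continuous derivative does not force superpolynomial weight. In particular, even the most significant bit of a product requires depth 3 when size and weights are polynomial.

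## 1 Introduction

We model a neural network as a layered circuit of linear threshold gates, whose numerical inputs are written in binary. Its depth measures the time of the computation, and its size and weights measure the hardware. Siu and Roychowdhury [11] showed that, with polynomial size and polynomially bounded integer weights, two layers suffice for iterated addition and three for multiplication and division. These depths are optimal when the entire result is wanted.

Often only a decision is wanted. Does a product overflow? Does a point lie in a disc, or satisfy a system of convex constraints? Two layers can check polynomially many linear inequalities, and one might expect that they can do nothing else. This is false in general, because a gate may weight the bits of a number in a way unrelated to their place values. For example, two layers can verify the equation $xy=z$ by checking it modulo polynomially many small primes.

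We show that for convex conditions the expectation is correct. Whatever a small depth-2 network does with the bits, it can be replaced by one that checks a polynomial list of linear inequalities in the numbers themselves.

## 2 Related Work

Hajnal et al. [5] proved that inner product modulo 2 is hard for depth-2 networks with small weights, and reduced it to multiplication. Lower bounds for division and other arithmetic functions followed in the work of Hofmeister and Pudlák [7] and Wegener [12]. Embedding an inner product does not work for the most significant bit of a product. However the input bits are split in two, this bit is the sign of a matrix of rank at most 4, while inner product requires exponential rank [3]. The same bit needed separate treatment for ordered binary decision diagrams, where Bollig [2] proved an exponential lower bound. We know of no earlier superpolynomial bound for it in depth-2 networks.

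Goldmann, Håstad and Razborov [4] showed that large weights at the output gate add power in depth 2. Sherstov [10] gave an explicit quadratic threshold function with discrepancy $2^{-\Omega(n)}$. The work closest to ours is that of Hatami, Hosseini and Lovett [6], who obtained this discrepancy for a matrix of sign-rank 3, and that of Ahmed, Cheung, Hatami and Sareen [1], who obtained it for a family of integer points and half-planes. Each of these bounds concerns a specially structured family of directions. For networks with real inputs, Safran and Shamir [9] proved depth-2 lower bounds for approximating balls. There a unit sees a linear function of the coordinates and has no access to their bits.

Our main contribution is a lower bound for an *arbitrary* set of directions in any dimension. If the boundary of a decision region is sufficiently flat near $N$ points with distinct normals, and the inputs are precise enough, then the output weight is at least $N^{1/6}/\mathrm{poly}(d,n)$ (Theorem 1). We have no control over the arithmetic of the normals or the positions of the points, so the split of the input bits must be adapted to them. This generality turns the lower bound into a characterization for convex bodies (Theorem 2). It also locates the smoothness at which a curved boundary must become hard (Theorem 3), and determines which bits of a product have depth 2 (Theorem 4).

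The passage from discrepancy to networks in Lemma 2 is standard [4, 5, 8]. Testing a network on inputs just to either side of a boundary, and exploiting approximate invariance under shifts, are ideas from [4, 6].

## 3 Main Results

Networks are nonuniform. We write $\|\cdot\|$ for the maximum norm and measure distances in it. Cubes are parallel to the axes, and the *radius* of a cube is half its side. A power of 2 may have a negative exponent.

**Definition 1** Let $G_n=\{0,2^{-n},\dots,1-2^{-n}\}^d$, where $d\ge2$. A point of $G_n$ is given by its $m=dn$ bits. A *gate* is a $\pm1$-valued linear threshold function of these bits, with arbitrary real weights. Constants count as gates. For a partial function $F$ from $G_n$ to $\{\pm1\}$, the *depth-2 weight* $W(F)$ is the least value of $\sum_j|a_j|$ over real numbers $a_j$ and gates $g_j$ such that
$$F(x)\sum_j a_jg_j(x)\ge1\quad\text{wherever $F$ is defined.}$$

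Suppose a depth-2 network computes $F$, and its output gate has integer weights and threshold of total absolute value $S$. Then $W(F)\le2S+1$. As in [11], $\widehat{LT}_k$ denotes the class of problems with depth-$k$ networks of polynomial size and polynomially bounded integer weights. Thus a superpolynomial lower bound on $W$ excludes $\widehat{LT}_2$. For upper bounds we use the following result.

**Lemma 1** [4] Fix $k$. If a function has polynomial-size depth-$k$ networks with polynomially bounded integer weights at the output gate, and arbitrary weights elsewhere, then it is in $\widehat{LT}_k$.

For lower bounds we divide the $m$ bits between two parties, Alice and Bob. We identify an assignment to one party's bits with the point obtained by setting the other bits to zero. The input is then $\alpha+\beta$, where $\alpha$ is Alice's assignment and $\beta$ is Bob's.

**Lemma 2** Suppose that under some distribution on the domain of $F$,
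$$\big|\mathbf E\,F(\alpha+\beta)A(\alpha)B(\beta)\big|\le\gamma$$
for all functions $A,B$ with values in $[-1,1]$. Then $(2m+3)\,\gamma\, W(F)\ge1$.

*Proof.* A gate $g$ equals $1$ exactly when $u(\alpha)\ge w(\beta)$, for some real functions $u,w$. Let $I(\alpha)$ count the $\beta'$ with $w(\beta')\le u(\alpha)$, and let $J(\beta)$ count those with $w(\beta')<w(\beta)$. These are $(m+1)$-bit integers, and $g=2[I>J]-1$, where brackets denote an indicator. We have
$$[I>J]=\sum_{k=0}^m[\text{bit $k$ of $I$ is }1]\,[\text{bit $k$ of $J$ is }0]\,[I,J\text{ agree above bit }k].$$
The indicator that two strings $s,s'$ agree is $\mathbf E\,\chi(s)\chi(s')$ for a uniformly random sign function $\chi$. Each summand is therefore an average of products $A(\alpha)B(\beta)$, and $|\mathbf E\,Fg|\le(2m+3)\gamma$. Now take expectations in Definition 1. $\square$

The next lemma applies when Alice can choose one of $T$ hyperplane directions with any offset, and Bob can choose a point of a box. Let $V$ be a coordinate subspace of $\mathbb R^d$, and let $\Pi$ be an axis-parallel box in $V$ with side lengths $L_k>0$. For $w\in V$, put $\|w\|_\Pi=\sum_k|w_k|/L_k$.

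**Lemma 3** Let $v_1,\dots,v_T\in\mathbb R^d$ and $\delta>0$. Suppose that, for some division of the bits, there are measurable maps $\alpha_1,\dots,\alpha_T$ from $\mathbb R$ to Alice's assignments and $\beta$ from $\Pi$ to Bob's assignments, such that:

(a) $F\big(\alpha_i(\sigma\delta-v_i\cdot p)+\beta(p)\big)=\sigma$ for all $i$, all $p\in\Pi$ and $\sigma=\pm1$;

(b) for all $i\ne j$, some $w\in V$ has $v_i\cdot w=2\delta$, $v_j\cdot w=0$ and $\|w\|_\Pi\le400/|i-j|$.

Then $T\le801\,(1+\ln T)\,(2m+3)^2\,W(F)^2$.

*Proof.* Choose $i,p,\sigma$ independently and uniformly, and form the input in (a). Given $A$ and $B$, put
$$R_i(t)=\tfrac12\big(A(\alpha_i(\delta-t))-A(\alpha_i(-\delta-t))\big).$$
Then $\mathbf E\,FAB=\mathbf E_p\big[B(\beta(p))\,\mathbf E_iR_i(v_i\cdot p)\big]$. By the Cauchy–Schwarz inequality,
$$(\mathbf E\,FAB)^2\le\frac1{T^2}\sum_{i,j}\mathbf E_p\,R_i(v_i\cdot p)R_j(v_j\cdot p).$$
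A term with $i=j$ is at most 1. For $i\ne j$, take $w$ from (b) and define, for $p\in V$,
$$\Phi(p)=A(\alpha_i(\delta-v_i\cdot p))\,R_j(v_j\cdot p).$$
The $(i,j)$ term equals $\frac12\mathbf E_p[\Phi(p)-\Phi(p+w)]$. We have $|\Phi|\le1$, and the symmetric difference of $\Pi$ and $\Pi+w$ has volume at most $2\|w\|_\Pi\operatorname{vol}\Pi$. So this term is at most $400/|i-j|$. Summing gives $(\mathbf E\,FAB)^2\le801(1+\ln T)/T$, and Lemma 2 applies. $\square$

**Definition 2** A *$(\rho,\tau)$-patch* of $F$ consists of a center $c$ and a normal $v$, with $\|v\|=1$, such that:

- the cube of radius $\rho$ about $c$ lies in $[0,1)^d$;
- at every $x\in G_n$ in this cube with $|v\cdot(x-c)|\ge\tau$, the value $F(x)$ is defined and equals the sign of $v\cdot(x-c)$.

**Theorem 1** Let $\theta\le1/(64d)$ be a power of 2, and let $\tau=\theta^6\rho\ge2^{-n}$. Suppose $F$ has $N$ different $(\rho,\tau)$-patches whose normals are pairwise at distance at least $\theta$, where $1\le N\le1/\theta$. Then, with an absolute implied constant,
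$$W(F)=\Omega\big(N^{1/6}/(dn)^2\big).$$

*Proof.* Put $h=2^{-n}\le\tau$, and let $L$ be the power of 2 with $\theta^2\rho/2<L\le\theta^2\rho$. Since $\rho<1$, we have $7\le\log_2(1/\theta)\le n/6$. Hence any subfamily of the normals that satisfies the hypotheses of Lemma 3 has at most
$$T_0=801\,n\,(2m+3)^2\,W(F)^2$$
members. Note that $W(F)\ge1$, since $F$ is defined somewhere.

At least $N/(2d)$ normals have the same entry $\pm1$ in the same coordinate. Renumbering the coordinates and negating $F$ if necessary, we assume they have first entry $1$. At most one of them has all its other entries smaller than $\theta/2$ in absolute value. After renumbering again, we are left with $N'$ normals
$$v_i=(1,s_i,\dots),\qquad\theta/2\le|s_i|\le1,\qquad\text{where } N\le2d(1+dN').$$
We first bound the number of these normals with nearly the same $s_i$, and then the number with well separated $s_i$. When we define $\alpha_i$, the letter $c$ denotes the center of patch $i$.

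**Step 1.** *At most $T_0$ of the normals have $s_i$ in a given half-open interval of length $\theta$.*

Any two such normals differ by at least $\theta$ in some coordinate $k\ge3$. Alice can therefore take the whole second coordinate and use it to set the offset. Give Bob the bits of place value less than $L$ in every other coordinate, and give Alice the rest. Let
$$V=\{p:p_2=0\},\qquad\Pi=[0,L)^{d-1},\qquad\delta=\tau/\theta\le L.$$
Let $\beta(p)$ round each coordinate of $p$ down to a multiple of $h$.

Condition (a) uses $\alpha_i(t)$ only for $|t|\le dL$, so we set it to zero elsewhere. For such $t$ and $k\ne2$, let its $k$th coordinate be $c_k$ rounded down to a multiple of $L$. Solve $v_i\cdot(\alpha_i(t)-c)=t$ for the second coordinate, and round the solution down to a multiple of $h$. The solution is within $4dL/\theta\le\rho/16$ of $c_2$. Thus $\alpha_i(t)$ is an assignment for Alice, and the input $x$ in (a) lies in the cube of patch $i$. Moreover,
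$$|v_i\cdot(x-c)-\sigma\delta|\le dh\le\delta-\tau,$$
which proves (a).

For (b), choose $k\ge3$ with $|v_{i,k}-v_{j,k}|\ge\theta$. With $e_k$ denoting the $k$th unit vector, take
$$w=\frac{2\delta\,(e_k-v_{j,k}e_1)}{v_{i,k}-v_{j,k}}.$$
Then $\|w\|_\Pi\le4\delta/(\theta L)\le8\theta^2\le1/N$, and Lemma 3 applies.

**Step 2.** *A subfamily in which the $s_i$ are pairwise at least $\theta$ apart has at most $2n^2T_0^2$ members.*

Now Bob needs both of the first two coordinates, so Alice has no free coordinate. She will use the bits above and below his. Their positions depend on rational approximations to the slopes.

For each $i$, let $\lambda$ be the power of 2 with $\lambda/2<|s_i|\le\lambda$, and put $r_i=s_i/\lambda$. Let $Q=4/\theta$. Dirichlet's approximation theorem gives coprime integers $u_i,q_i$ with
$$1\le q_i\le Q,\qquad|r_i-u_i/q_i|\le1/(q_iQ).$$
Let $q$ be the power of 2 with $q/2<q_i\le q$. As $\theta/2\le\lambda\le1$ and $1\le q\le Q$, there are at most $n^2$ pairs $(\lambda,q)$. It suffices to bound the class belonging to one pair by $2T_0^2$.

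Within a class, $|r_i-r_j|\ge\theta$, and each approximation has error at most $\theta/4$. The fractions are therefore distinct, and $q^{-2}\le|r_i-r_j|+\theta/2$. It follows that
$$|r_i-r_j|\ge1/(2q^2).\tag{1}$$
If $q\le32$, the class has at most $4q^2+1\le T_0$ members. So assume $q\ge64$. We prove the following statement.

($*$) *Let $D=1/q$ or $D=2$. If members $r_1<\dots<r_T$ of the class satisfy $r_T-r_1\le D$ and have consecutive gaps at least $D/(2q)$, then $T\le T_0$.*

This suffices. Cut the line into half-open intervals of length $1/q$. By (1) and the case $D=1/q$, each interval contains at most $T_0$ members. Choosing one member from every second occupied interval, the case $D=2$ shows that at most $2T_0$ intervals are occupied.

To prove ($*$), put
$$X=\lambda L,\qquad\Delta=16L/q\le L/4,\qquad\delta=2\lambda D\Delta\le L.$$
We have
$$\delta/2\ \ge\ 8\theta L/q^2\ \ge\ \theta^5\rho/4\ \ge\ 32\tau.\tag{2}$$
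In particular, $X$ and $\Delta$ are powers of 2 that are at least $h$. Give Bob the bits of the first coordinate with place value less than $X$, and the bits of the second coordinate with place value in $[\Delta,L)$. Alice has all other bits. Let $V$ be the plane of the first two coordinates, and let
$$\Pi=[X/4,3X/4)\times[0,L).$$

*Bob's map.* Given $p$, round $p_2$ down to a multiple $b_2$ of $\Delta$, and put $b_1=p_1+s_1(p_2-b_2)$. Since $\lambda\Delta\le X/4$, we have $0\le b_1<X$. Let $\beta(p)$ be $(b_1,b_2)$ with $b_1$ rounded down to a multiple of $h$. Before this last rounding, the displacement from $p$ is orthogonal to $v_1$, and its inner product with $v_i$ is $(s_1-s_i)(p_2-b_2)$. Hence
$$|v_i\cdot(\beta(p)-p)|\le\lambda D\Delta+h=\delta/2+h.\tag{3}$$

*Alice's maps.* Only $|t|\le3L$ is needed. For $k\ge3$, let the $k$th coordinate of $\alpha_i(t)$ be $c_k$ rounded down to a multiple of $h$. Let $y_0$ be $c_2$ rounded down to a multiple of $L$. We seek the first two coordinates in the form
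$$k_1X\quad\text{and}\quad y_0+k_2L+\xi,\qquad k_1,k_2\in\mathbb Z,\quad0\le k_2<q_i,\quad0\le\xi<\Delta.$$
After division by $X$, the equation $v_i\cdot(\alpha_i(t)-c)=t$ becomes
$$k_1+r_ik_2=t'-r_i\xi/L,\tag{4}$$
where $t'$ depends only on $t$ and $i$.

The numbers $k_1+(u_i/q_i)k_2$ run through all multiples of $1/q_i$. Replacing $u_i/q_i$ by $r_i$ moves each by less than $1/Q\le1/q_i$. So the left side of (4) takes a value in every closed interval of length $3/q_i<6/q$. As $\xi$ varies, the right side covers an interval of length $16|r_i|/q>8/q$. Thus (4) has a solution. Take the one with lexicographically least $(k_2,k_1)$, and round $\xi$ down to a multiple of $h$.

The second coordinate is within $qL\le4\theta\rho$ of $c_2$. The first is consequently within $3L+4\theta\rho+dh\le5\theta\rho$ of $c_1$. Thus $\alpha_i(t)$ is an assignment for Alice, and the input $x$ in (a) lies in the cube of patch $i$. By (2) and (3),
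$$|v_i\cdot(x-c)-\sigma\delta|\le\delta/2+2h\le\delta-\tau,$$
which proves (a).

For (b), take $w=2\delta\,(-s_j,1)/(s_i-s_j)\in V$. Since $|s_i-s_j|\ge\lambda D|i-j|/(2q)$, we get $|w_2|\le128L/|i-j|$. Also $|w_1|\le\lambda|w_2|$, so $\|w\|_\Pi\le384/|i-j|$. Lemma 3 now gives ($*$).

**Step 3.** Cut the line into half-open intervals of length $\theta$. By Step 2, at most $4n^2T_0^2$ of them contain some $s_i$. By Step 1, $N'\le4n^2T_0^3$. Therefore $N=O(d^8n^{11}W(F)^6)$, which implies the theorem. $\square$

We now turn to convex bodies, that is, compact convex sets with nonempty interior.

**Definition 3** Let $K\subseteq[1/4,3/4]^d$ be a convex body. *Membership in $K$* is the problem of accepting the points of $G_n$ that lie in $K$ and rejecting those at distance more than $2^{-n}$ from $K$. Let $W_K(n)$ be its depth-2 weight. Let $H_K(n)$ be the least number of half-spaces whose intersection contains $K$ and lies within distance $2^{-n}$ of $K$.

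Allowing a tolerance only strengthens the lower bounds, which also hold for networks that decide membership exactly.

**Theorem 2**

1. If $2^n\ge64d$ and $K$ contains a cube of radius $2^{-n}$, then, with an absolute implied constant,
$$W_K(n)\le2H_K(n),\qquad W_K(50n)=\Omega\!\left(\frac{\min\{H_K(n),2^n\}^{1/6}}{(dn)^2}\right).$$

2. Consider a single convex body $K\subseteq[1/4,3/4]^d$, or a family of them in which each body contains a cube of radius $d^{-O(1)}$. Membership is in $\widehat{LT}_2$, with size and weights $\mathrm{poly}(d,n)$ for all $n$, if and only if $H_K(n)\le\mathrm{poly}(d,n)$ for all $n$.

*Proof.* A linear inequality in the coordinates is a gate. The conjunction of gates $g_1,\dots,g_H$ is the sign of $\sum_jg_j-(H-1)$. This gives the upper bound in part 1 and, by Lemma 1, the "if" direction of part 2.

For the lower bound, we find a patch near every boundary point, and show that a maximal separated set of their normals yields an approximating polytope. Put
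$$\varepsilon=2^{-n},\qquad\theta=\varepsilon^3,\qquad\rho=\varepsilon^{27},\qquad\tau=\theta^6\rho=\varepsilon^{45}.$$
Measure positions from the center of the inner cube, so that $[-\varepsilon,\varepsilon]^d\subseteq K\subseteq[-\frac12,\frac12]^d$. The function $\psi(x)=\inf\{t>0:x\in tK\}$ is convex and positively homogeneous. It satisfies $K=\{\psi\le1\}$ and $|\psi(x)-\psi(y)|\le\|x-y\|/\varepsilon$.

Fix a boundary point $z$. Let $\ell=\varepsilon^{26}$, $M=\varepsilon^{-22}$, and
$$S(x)=\sum_{k=1}^d\big(\psi(x+\ell e_k)-2\psi(x)+\psi(x-\ell e_k)\big).$$
Average $S$ over $z+\ell\{1,\dots,M\}^d$. Along each line in direction $e_k$, the $k$th summand telescopes to at most $2\ell/\varepsilon$. So the average is at most $2d\ell/(\varepsilon M)\le\varepsilon^{46}$. Choose a point $x$ of this set with $S(x)\le\varepsilon^{46}$. Then $\|x-z\|\le\varepsilon^4$ and $|\psi(x)-1|\le\varepsilon^3$. The boundary point $c=x/\psi(x)$ satisfies $\|c-z\|\le\varepsilon^3$.

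Let $u$ be a subgradient of $\psi$ at $x$. By homogeneity, the convex function $\varphi(y)=\psi(y)-u\cdot y$ is nonnegative and vanishes at $x$ and $c$. In particular $u\cdot c=1=\max_{y\in K}u\cdot y$, and so $\|u\|\ge2/d\ge128\varepsilon$.

The values of $\varphi$ at the $2d$ points $x\pm\ell e_k$ sum to $S(x)$. Thus $\varphi\le\varepsilon^{46}$ on their convex hull, which contains the cube of radius $\ell/d$ about $x$. By homogeneity, $\varphi\le2\varepsilon^{46}$ on the cube of radius $\rho\le\ell/(2d)$ about $c$.

Put $v=u/\|u\|$. For $y$ in this last cube,
$$\psi(y)-1=\|u\|\;v\cdot(y-c)+\varphi(y).$$
If $v\cdot(y-c)\le-\tau$, then $y\in K$. If $v\cdot(y-c)\ge\tau$, then $\psi(y)\ge1+128\varepsilon^{46}$, and the distance from $y$ to $K$ exceeds $\varepsilon^{50}$. So $(c,v)$ is a $(\rho,\tau)$-patch of the membership problem with $50n$-bit coordinates.

As $z$ ranges over the boundary, select a maximal family of these patches whose normals are pairwise at least $\theta$ apart. Let $N$ be its size. Let $P\supseteq K$ be the intersection of the half-spaces $v'\cdot y\le v'\cdot c'$ over the selected patches $(c',v')$.

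Given a boundary point $z$ with patch $(c,v)$, some selected patch has $\|v'-v\|<\theta$. Since $v\cdot(c'-c)\le0$,
$$v'\cdot(c'-z)=(v'-v)\cdot(c'-z)+v\cdot(c'-c)+v\cdot(c-z)\le2d\varepsilon^3\le\varepsilon^2.$$
The inner cube gives $v'\cdot c'\ge\varepsilon$, and hence $v'\cdot z\ge(1-\varepsilon)\,v'\cdot c'$. If $tz\in P$ with $t\ge1$, it follows that $t\le1+2\varepsilon$ and $\|tz-z\|\le\varepsilon$. Thus $P$ lies within distance $\varepsilon$ of $K$, and $N\ge H_K(n)$. Applying Theorem 1 to $\min\{N,2^n\}$ of the patches proves part 1.

Finally, suppose $W_K(n)\le\mathrm{poly}(d,n)$. By part 1, there is a constant $C$ such that $\min\{H_K(n),2^n\}\le(dn)^C$ whenever part 1 applies. For $n\ge C'\log d$ with a large enough constant $C'$, part 1 applies and $2^n>(dn)^C$. So $H_K(n)\le(dn)^C$ for these $n$. Smaller $n$ are covered because $H_K$ is nondecreasing. $\square$

As an example, take $K=\{x:\sum_k|x_k-\frac12|\le\frac14\}$. The $2^d$ points with $x_k-\frac12=\pm(d+1)/(4d^2)$ are at distance at least $1/(4d^2)$ from $K$, and the midpoint of any two of them lies in $K$. No half-space containing $K$ excludes two of them, so $H_K(n)=2^d$ when $2^n>4d^2$. Membership is therefore not in $\widehat{LT}_2$.

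Depth 3 is optimal here. The defining inequality is quadratic in the bits, so it is a threshold of AND gates. Adding a trivial output gate and using Lemma 1 places it in $\widehat{LT}_3$.

The same example shows that the term $2^n$ cannot be deleted from Theorem 2. Each integer $2^n|x_k-\frac12|$ is a sum of $2^n$ threshold functions with values in $\{0,1\}$, so $W_K(n)=O(d2^n)$.

Theorem 1 also applies without convexity, provided the boundary is smooth enough.

**Definition 4** Let $I\subseteq[0,1]$ be a closed interval of positive length, and let $f:I\to(0,1)$ be continuously differentiable. *Comparison with $f$* is the problem, for $n$-bit numbers $x\in I$ and $y\in[0,1)$, of accepting when $y\ge f(x)$ and rejecting when $y<f(x)-2^{-n}$. We write
$$\omega(t)=\max\{|f'(x)-f'(x')|:|x-x'|\le t\}.$$

**Theorem 3**

1. If $f$ is not affine, then for large $n$ comparison with $f$ has depth-2 weight
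$$\Omega\Big(n^{-2}\big(\omega(2^{-n/2})+2^{-n/2}\big)^{-1/36}\Big),$$
with an implied constant depending on $f$. This is $2^{\Omega(n)}$ if $f'$ is Hölder continuous.

2. Suppose that $\omega(t)=O((\log1/t)^{-A})$ as $t\to0$, for every $A$. Then comparison with $f$ is in $\widehat{LT}_2$ if and only if $f$ is affine.

3. For every fixed integer $A\ge1$, there is a non-affine $f$ with $\omega(t)=O((\log1/t)^{-A})$ for which comparison is in $\widehat{LT}_2$.

*Proof.* Put $\rho=2^{-n/2}$, and let $\theta$ be the least power of 2 with $\theta^6\ge2(\omega(\rho)+\rho)$. Then $\theta\to0$ as $n\to\infty$, and
$$\tau=\theta^6\rho\ge2\rho\,\omega(\rho)+2^{1-n}.$$
Choose a closed interval $I'$ in the interior of $I$ on which $f'$ is not constant. Within distance $\rho$ of any $x_0\in I'$, the function $f$ differs from its tangent at $x_0$ by at most $\rho\,\omega(\rho)$. So for large $n$ there is a $(\rho,\tau)$-patch with center $(x_0,f(x_0))$ and normal
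$$v=(-s,1)/\max\{1,|s|\},\qquad s=f'(x_0).$$
The slopes $s$ fill a bounded interval of positive length, on which $s$ is a Lipschitz function of $v$. We can therefore choose $N=\Omega(1/\theta)$ of these normals, with $N\le1/\theta$, that are pairwise at least $\theta$ apart. Theorem 1 gives part 1. Part 2 follows, because the bound is then superpolynomial, while comparison with an affine function needs only one gate.

For part 3, let $t_j=2^{-A2^j}$, and let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{0,\dots,2^A-1\}$. Define
$$Z=\sum_{j\ge1}\xi_jt_j,\qquad f(x)=\tfrac14+\tfrac12\,\mathbf E\max\{x-Z,0\}\quad(0\le x\le1).$$
The $j$th partial sum $Z_j$ is uniform on $2^{Aj}$ distinct multiples of $t_j$, and $0\le Z-Z_j\le t_j/2$. So $Z$ falls in any interval of length $t_j$ with probability at most $2\cdot2^{-Aj}$. Hence $f'(x)=\frac12\Pr[Z\le x]$ is continuous and nonconstant. For $t_{j+1}<t\le t_j$,
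$$\omega(t)\le2^{-Aj}\le\big(2A/\log_2(1/t)\big)^A.$$

Take the least $j\ge1$ with $2^j\ge n$, and define $f_j$ by replacing $Z$ with $Z_j+t_j$. Then $f-2^{-n}\le f_j\le f$, and $f_j$ is the maximum of at most $(2n)^A+1$ affine functions. The test $y\ge f_j(x)$ is a conjunction of that many gates, and Lemma 1 completes the proof. $\square$

Finally we return to multiplication. Number the bits of the product of two $n$-bit integers from $0$, the least significant, to $2n-1$.

**Theorem 4** The most significant bit of the product has depth-2 weight $\Omega(2^{n/72}/n^2)$. More generally, bit $j=j(n)$ is in $\widehat{LT}_2$ if and only if $j=O(\log n)$.

*Proof.* Divide both factors by $2^n$. The most significant bit is then $[xy\ge1/2]$, so it solves comparison with $f(x)=1/(2x)$ on $[2/3,3/4]$. Here $\omega(t)=O(t)$, and Theorem 3 gives the first claim.

For $j\ge1$, put $k=\lceil j/2\rceil$. If $j$ is odd, restrict both factors to $k$-bit integers. If $j$ is even, restrict one factor to a $k$-bit integer and the other to twice a $k$-bit integer. In both cases bit $j$ becomes the most significant bit of a $k$-bit multiplication. Fixing input bits does not increase $W$, so bit $j$ has weight $\Omega(2^{j/144}/j^2)$. This is polynomial in $n$ only if $j=O(\log n)$. Conversely, bit $j$ depends on at most $2j+2$ input bits, so it is an OR of at most $4^{j+1}$ AND gates. $\square$

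Thus the depth-3 multiplier of [11] is optimal output by output. With polynomial size and weights, two layers suffice only for the lowest $O(\log n)$ bits.

## References

[1] M. Ahmed, T.-M. Cheung, H. Hatami, and K. Sareen. Communication complexity and discrepancy of halfplanes. *Symposium on Computational Geometry*, LIPIcs 293, article 5, 2024.

[2] B. Bollig. On the OBDD complexity of the most significant bit of integer multiplication. ECCC Report TR08-056, 2008.

[3] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65:612–625, 2002.

[4] M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2:277–300, 1992.

[5] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *J. Comput. System Sci.*, 46:129–154, 1993.

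[6] H. Hatami, K. Hosseini, and S. Lovett. Sign-rank vs. discrepancy. *Theory of Computing*, 18(19):1–22, 2022.

[7] T. Hofmeister and P. Pudlák. A proof that division is not in $TC^0_2$. Forschungsbericht 447, Universität Dortmund, 1992.

[8] N. Nisan. The communication complexity of threshold gates. In *Combinatorics, Paul Erdős is Eighty*, vol. 1, pp. 301–315, 1993.

[9] I. Safran and O. Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. *International Conference on Machine Learning*, 2017.

[10] A. A. Sherstov. The hardest halfspace. arXiv:1902.01765, 2019.

[11] K.-Y. Siu and V. Roychowdhury. Optimal depth neural networks for multiplication and related problems. *Advances in Neural Information Processing Systems 5*, pp. 59–64, 1992.

[12] I. Wegener. Optimal lower bounds on the depth of polynomial-size threshold circuits for some arithmetic functions. *Information Processing Letters*, 46:85–87, 1993.
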